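\documentclass{amsart}

\title{Estimating error rates beyond the sample size: the exact stability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat{e}}
\DeclareMathOperator{\Piv}{Piv}

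\begin{document}

\begin{abstract}
Cross-validation estimates the unconditional error rate of a learning algorithm at learning set sizes below the sample size $n$. We determine how much stability is needed for the same $n$ observations to reveal the error rate at size $tn$, where $t>1$.
Call a learning observation pivotal if its deletion changes the prediction at a random test point. Suppose that the number of pivotal observations has a tail of order $\exp(-cx^\gamma)$, and that two independent test points rarely share a pivotal observation.
If $\gamma\ge 1$, the error rate at every fixed multiple of $n$ can be estimated consistently, uniformly over all such algorithms and distributions. The estimator treats the algorithm as a black box, and for a given accuracy its number of model fits does not depend on $n$. It yields a consistent test for comparing two algorithms at a learning set size which exceeds the available data.
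If $\gamma<1$, then for every $t>1$ no estimator is appreciably better in the worst case than the constant $1/2$, even if the algorithm is known.
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}
The accuracy of a learning algorithm depends on the number $g$ of observations it learns from, and so does the answer to the question which of two algorithms is better. In a biomedical study with $n$ patients, the values of $g$ that matter are seldom small. The final classifier will be learnt on all $n$ patients, or the study is a pilot for a cohort several times as large. The subject of this paper is the unconditional error rate $e_g$, the error averaged over learning sets of size $g$, in the range $g\ge n$.

Resampling works in the opposite range. \citet{Fuchs:2013} treat $e_g$ as a regular parameter whose $U$-statistic is leave-$p$-out cross-validation. They obtain an unbiased variance estimator for $n\ge 2g+2$, and a test for comparing two algorithms which is asymptotically exact for fixed $g$. In their application, this means comparing the algorithms at $g=26$ although $n=62$. They also assume that the degree of $e_g$ is exactly $g+1$, so that $e_g$ cannot be expressed through smaller samples. Later work uses algorithmic stability to obtain confidence intervals with $g$ close to $n$ \citep{Austern:2020,Bayle:2020}. On the other hand, \citet{Luo:2024} show that a black-box test about $e_g$ which is valid without assumptions needs $n$ to be many times $g$. They also show that the usual moment conditions of stability do not help, unless they are so strong that the fitted model is essentially non-random.

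For $g>n$, the common practice is to fit a parametric curve to cross-validation estimates and to prolong it \citep{Mukherjee:2003,Goedhart:2022}; see \citet{Viering:2023} for a survey. Guarantees are available for particular problems. The number of unseen species, which governs the error of pure memorization, can be predicted far beyond the sample size \citep{Good:1956,Orlitsky:2016}. \citet{Kong:2018} estimate the error of the best linear predictor from a sample too small to learn it. The preprint \citet{Left:2027} quantifies, by analytic continuation, how well the bias curve of population ridge regression can be extrapolated. These results use an explicit formula for the target. We know of no such result for a class of algorithms described by stability alone. Stability is normally used to show that $e_g$ changes slowly, which says little about $e_{tn}$ when $t$ is large.

Our main results are Theorems~\ref{MainTheorem} and~\ref{Lower}. Both are phrased in terms of the number $s_g$ of learning observations whose deletion changes the prediction at a random test point. A bound on $\E(s_g)$ is the classical hypothesis stability of \citet{Rogers:1978}, \citet{Devroye:1979} and \citet{Kearns:1999}. Theorem~\ref{MainTheorem} states that a bound on an exponential moment of $s_g$ determines $e_{tn}$, to any prescribed accuracy, through one cross-validation formula which is the same for all algorithms and distributions. No metric, locality, smoothness or model is assumed. Theorem~\ref{Lower} states that a bound on $\E\exp(s_g^\gamma)$ with $\gamma<1$ leaves $e_{tn}$ undetermined. In particular, bounds on all moments of $s_g$ are not enough. The threshold is therefore exactly $\gamma=1$.

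The proof draws on ideas from the analysis of Boolean functions. Bounds on high-order differences in terms of sensitivity were obtained by \citet{GSTW:2016} and \citet{Lovett:2018}. Our Proposition~\ref{Rare} is of this kind, but we control deletions only, and only in distribution. \citet{GNSTW:2016} reconstruct functions of bounded sensitivity by repeated majority votes. We do so with step sizes that form a harmonic series, and this is the step which forces $\gamma\ge1$. The resulting approximations are pseudo-juntas in the sense of \citet{Hatami:2012}. Unlike those in his structure theorem, they can be computed without knowing the distribution.

Section~\ref{Defs} introduces the assumption and the form of the estimator. Section~\ref{Structure} approximates a stable loss by one which is determined by boundedly many observations. Section~\ref{Estimator} constructs the estimator, and Section~\ref{Testing} derives the test. Section~\ref{Sharp} contains the impossibility result, and Section~\ref{Practice} describes the limits of the results in practice.

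\section{Definitions, notations and preliminaries}\label{Defs}
\subsection{The error rate as a function of the learning set size}
Let $P$ be a distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is any measurable space. A learning algorithm $M$ assigns to a finite sample $S$ and a point $x$ a prediction $f_M(S;x)\in\{0,1\}$. It is deterministic, measurable, symmetric in the observations of $S$, and defined for all sample sizes including zero. We use set notation for samples, with repeated values counted as distinct observations.

Let $S_g$ consist of $g$ independent observations from $P$, and let $Z=(X,Y)$ and $Z'=(X',Y')$ be two further independent observations. The loss and the unconditional error rate are
\[
\ell(S;Z):=1\{f_M(S;X)\ne Y\},\qquad e_g:=\E\,\ell(S_g;Z).
\]
We observe $Z_1,\dotsc,Z_n$. The parameter of interest is $e_G$ with $G=\floor{tn}$ and $t\ge1$, or the difference $\Delta_G$ of these error rates between two algorithms. We write $[N]=\{1,\dotsc,N\}$.

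\subsection{Pivotal observations}
\begin{definition}
Let $\Piv(S;x)$ be the set of observations $z\in S$ with $f_M(S\setminus\{z\};x)\ne f_M(S;x)$. The number of pivotal observations and their overlap are
\[
s_g:=\abs{\Piv(S_g;X)},\qquad \rho_g:=\E\abs{\Piv(S_g;X)\cap\Piv(S_g;X')}.
\]
\end{definition}
\begin{assumption}[$\mathrm S(\gamma,k)$, for $\gamma>0$ and $k\ge1$]
For all $g$, we have $\E\exp\{(s_g/k)^\gamma\}\le2$.
\end{assumption}
This is a condition on the pair $(M,P)$. For $\gamma\ge1$ it implies $\mathrm S(1,3k)$, by $x\le 1+x^\gamma$ and Jensen's inequality. Under $\mathrm S(1,k)$ we have $\E(s_g)\le k$, hence $\abs{e_g-e_{g-1}}\le k/g$ and
\begin{equation}\label{Lip}
\abs{e_g-e_{g'}}\le 2k\abs{g-g'}/g\qquad(g\ge1,\ g'\ge0).
\end{equation}
Indeed, one sums the increments if $g'\ge g/2$, and otherwise the bound exceeds one.

\begin{definition}
A function $h$ of finite samples is \emph{$\kappa$-supported} if every sample $S$ has a subset $C$ with $\abs C\le\kappa$ such that $h(S')=h(S)$ whenever $C\subset S'\subset S$.
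\end{definition}
If $f_M(\cdot\,;x)$ is $\kappa$-supported for all $x$, then $s_g\le\kappa$, so $\mathrm S(1,2\kappa)$ holds for all $P$. Examples are nearest neighbour rules in any metric, with ties broken by a fixed order, and stable compression schemes such as the hard-margin support vector machine on separable data of fixed dimension \citep{Bousquet:2020}. An example with unbounded $s_g$ is the rule which inspects the neighbours of $x$ in turn until one class leads by a fixed number of votes. If $\pr(Y=1\mid X)$ is bounded away from $0$ and $1$, the number of inspected neighbours has a geometric tail. The assumption itself only counts single deletions and presupposes no such mechanism.

\begin{remark}
The overlap $\rho_g$ is small when no observation is pivotal for a sizeable share of the test points. For nearest neighbour rules and a continuous distribution on $\R^d$, Stone's lemma gives $\rho_g=O(1/g)$. Some condition of this type is indispensable, for the reason found by \citet{Luo:2024}. Let all labels be $1$, and let $M$ predict $1$ exactly if a certain point $x_0$ occurs in $S$. Then $s_g\le1$. Giving $x_0$ mass $1/n$ instead of $0$ lowers $e_G$ from $1$ to at most $e^{-1}$, but leaves the sample unchanged with probability about $e^{-1}$.
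\end{remark}

\subsection{Cross-validation over all unions of folds}
\begin{definition}\label{MainDefi}
Let $N<n$ and $b=\floor{n/(N+1)}$. Divide the first $Nb$ observations into $N$ folds of size $b$. For $A\subset[N]$, let $S_A$ be the union of the folds with index in $A$. The \emph{loss table} of a test observation $z$ is $\mathbf L(z):=(\ell(S_A;z))_{A\subset[N]}$. For a real function $\Psi$ on the finite set of possible tables, put
\[
\est_\Psi:=\frac1{n-Nb}\sum_{i=Nb+1}^n\Psi(\mathbf L(Z_i)).
\]
\end{definition}
This estimator needs $2^N$ model fits and uses nothing but the resulting test losses. To analyse it, we regard a whole fold as a single item. In general, let items be drawn independently from a distribution $Q$, independently of $Z$. Let $\ell(S)=\ell(S;Z)\in\{0,1\}$ be a symmetric measurable function of finite samples of items, and let $s(S)$ be the number of items whose deletion changes $\ell(S)$. We call $\ell$ \emph{$k$-stable} if $\E\exp\{s(S)/k\}\le2$ for samples of every fixed size.

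The following consequence of Jensen's inequality will be used repeatedly.
\begin{equation}\label{Jensen}
\parbox{0.85\textwidth}{A bound $\E e^{\lambda W}\le2$ is preserved by conditional expectations and by weighted averages of variables which satisfy it.}
\end{equation}

\begin{lemma}\label{Folds}
Under $\mathrm S(1,k)$, the loss is $12k$-stable as a function of folds, for every fold size $b$.
\end{lemma}
\begin{proof}
Consider $m\ge2$ folds, the case $m\le1$ being trivial. Let $\G_i$ be generated by $Z$, the first $i$ folds, and the unordered set of the other observations. Let $\chi_i$ indicate that deleting fold $i$ from the whole sample changes the loss. It is $\G_i$-measurable.

Let $i\le m/2$. Given $\G_{i-1}$, the observations of fold $i$ are successive uniform draws, each from at least $mb/2$ remaining ones. If $\chi_i=1$, one of them is pivotal at the moment of its deletion. Writing $S^{i,a}$ for the sample without the first $a$ observations of fold $i$, we get
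\[
p_i:=\E(\chi_i\mid\G_{i-1})\le\frac2{mb}\sum_{a=0}^{b-1}\E\bigl(\abs{\Piv(S^{i,a};X)}\bigm|\G_{i-1}\bigr).
\]
By~\eqref{Jensen}, $W=\sum_{i\le m/2}p_i$ satisfies $\E e^{W/k}\le2$. Put $\chi=\sum_{i\le m/2}\chi_i$. Since $e^{1/(2k)}-1\le1/k$, successive conditioning gives $\E\exp\{\chi/(2k)-W/k\}\le1$. By the Cauchy--Schwarz inequality, $\E e^{\chi/(4k)}\le2$. Three sets of $\floor{m/2}$ folds cover all folds, so H\"older's inequality completes the proof.
\end{proof}

\subsection{Samples of Poisson size}
Attach arrival times to the items, so that they form a Poisson process $\eta$ whose intensity is the product of $Q$ and Lebesgue measure on $[0,\infty)$. For a finite union $I$ of bounded intervals, of total length $\abs I$, let $\eta(I)$ be the sample of items arriving in $I$, without their times. Put $\eta_\mu=\eta([0,\mu])$. For a set $T$ of further items, the mixed difference is
\[
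D_T\ell(S):=\sum_{A\subset T}(-1)^{\abs{T\setminus A}}\ell(S\cup A).
\]
M\"obius inversion gives, for any other set $\xi$ of items,
\begin{equation}\label{Moebius}
D_T\ell(S\cup\xi)=\sum_{A\subset\xi}D_{T\cup A}\ell(S).
\end{equation}
We need two standard facts about a Poisson process with finite intensity measure $\sigma$. The first is the Fock space isometry \citep[Theorem 1.1]{Last:2011}: every bounded measurable functional $F$ satisfies
\begin{equation}\label{Fock}
\E(F^2)=\sum_{d\ge0}\frac1{d!}\int\bigl(\E D_{\{y_1,\dotsc,y_d\}}F\bigr)^2\,d\sigma^{\otimes d}(y).
\end{equation}
The second is the Mecke formula \citep[Theorem 4.4]{Last:2017}: for measurable $\phi\ge0$, the expected sum of $\phi(T,\eta\setminus T)$ over all $j$-subsets $T$ of the process $\eta$ equals $\frac1{j!}\int\E\phi(\{y_1,\dotsc,y_j\},\eta)\,d\sigma^{\otimes j}(y)$.

\begin{lemma}\label{Deletion}
Let $\ell$ be $k$-stable. Let $I$ and $J$ be disjoint, and let $J''\subset J'\subset J$ with $0<\abs{J''}<\abs{J'}$. Let $\G$ be generated by $Z$, the process outside $J$, and the sample $\eta(J)$. Then
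\[
\pr\bigl\{\ell(\eta(I\cup J'))\ne\ell(\eta(I\cup J''))\bigm|\G\bigr\}\le W\log\frac{\abs{J'}}{\abs{J''}},
\]
where $W\ge0$ satisfies $\E e^{\lambda W}\le2$ for $\lambda=\max\bigl\{1/k,\ \log(\abs I/(k\abs{J'}))\bigr\}$.
\end{lemma}
\begin{proof}
Shrink $J'$ continuously to $J''$ through sets $J_v$ of length $v$. Let $s^v$ be the number of items arriving in $J_v$ whose deletion changes $\ell(\eta(I\cup J_v))$. Given $\G$, the arrival times in $J$ are independent and uniform, so each item still in $J_v$ leaves at rate $1/v$. The conditional expected number of changes of the loss is therefore $\int_{\abs{J''}}^{\abs{J'}}\E(s^v\mid\G)\,dv/v$. Define $W$ as this integral divided by $\log(\abs{J'}/\abs{J''})$.

Given $Z$ and $\eta(I\cup J_v)$, the count $s^v$ is binomial with $s(\eta(I\cup J_v))$ trials and success probability $q=v/(\abs I+v)$. Both candidates for $\lambda$ satisfy $1+q(e^\lambda-1)\le e^{1/k}$. Hence $\E e^{\lambda s^v}\le2$, and~\eqref{Jensen} applies.
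\end{proof}

\section{The structure of stable losses}\label{Structure}
\subsection{Interactions of high order are rare}
Stability concerns differences of first order. We show that it controls those of every order. The first step is to delete blocks of items instead of single ones.

\begin{lemma}\label{Blocks}
Let $\ell$ be $k$-stable, $\mu>0$, $j\ge1$ and $\delta=1/(4000kj^5)$. Let $I_1,I_2,\dotsc$ be consecutive intervals of length $\delta\mu$ in $[0,\mu]$, and put $I_A=\bigcup_{i\in A}I_i$ and $H(A)=\ell(\eta([0,\mu]\setminus I_A))$. Then
\[
\Gamma:=\sum_{A\subset[j]}(-1)^{\abs A}H(A)\quad\text{satisfies}\quad\pr(\Gamma\ne0)\le2\cdot16^{-j}.
\]
\end{lemma}
\begin{proof}
Suppose that $\Gamma\ne0$. Then $H$ is not constant on the subsets of $[j]$, so there is a minimal $T_1\subset[j]$ with $H(T_1)\ne H(\emptyset)$. By minimality, $H(T_1\setminus\{i\})\ne H(T_1)$ for all $i\in T_1$. Group the terms of $\Gamma$ by their intersection with $T_1$. For some $A'\subset T_1$, the alternating sum of $H(A'\cup\cdot)$ over the subsets of $[j]\setminus T_1$ is non-zero, and we repeat the argument with this sum until $[j]$ is exhausted. We obtain an ordered partition $T_1,\dotsc,T_q$ of $[j]$ and a set $A\subset[j]$ such that, with $A_l=A\cap(T_1\cup\dots\cup T_{l-1})$, all the events
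\[
E_l:=\bigl\{H(A_l\cup T_l\setminus\{i\})\ne H(A_l\cup T_l)\text{ for all }i\in T_l\bigr\}
\]
occur. There are at most $(2j)^j$ choices of the partition and of $A$. Fix one.

Let $J_l=[0,\mu]\setminus I_{T_1\cup\dots\cup T_l}$, and let $\G_l$ be the $\sigma$-algebra of Lemma~\ref{Deletion} for $J=J_l$. These increase with $l$, and $E_l\in\G_l$. We use $R=64j^2$ spare blocks, indexed by $U=\{j+1,\dotsc,j+R\}$; note that $(j+R)\delta\le1/2$. Put
\[
V_l:=\bigl\{i\in T_l\cup U:\ H(A_l\cup T_l\cup U\setminus\{i\})\ne H(A_l\cup T_l\cup U)\bigr\}.
\]
Given $\G_{l-1}$, the blocks indexed by $T_l\cup U$ are exchangeable. With $a=\abs{T_l}$, this yields
\begin{equation}\label{Exch}
\pr(V_l=T_l\mid\G_{l-1})\le\binom{a+R}a^{-1}\le(j/R)^a.
\end{equation}

On $E_l$, we have $V_l=T_l$ unless one of the following happens:
\begin{itemize}
\item $H(B\cup U)\ne H(B)$, where $B$ is $A_l\cup T_l$ or $A_l\cup T_l\setminus\{i\}$ with $i\in T_l$;
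\item $H(B\cup U\setminus\{i\})\ne H(B\cup U)$, where $B=A_l\cup T_l$ and $i\in U$.
\end{itemize}
Let $\phi_l$ be the probability, given $\G_l$, of the union of these events. Lemma~\ref{Deletion} applies to each of them. The logarithmic factor is at most $2R\delta$ for the at most $j+1$ events of the first kind, and at most $2\delta$ for the $R$ events of the second kind. By~\eqref{Jensen}, $\phi_l\le6jR\delta\,W$ with $\E e^{W/k}\le2$. Thus
\[
\pr(\phi_l>1/2)\le2\exp\{-1/(12kjR\delta)\}\le2e^{-5j^2}.
\]
On the other hand, \eqref{Exch} gives
\[
\pr(E_l,\ \phi_l\le1/2\mid\G_{l-1})\le2\,\pr(V_l=T_l\mid\G_{l-1})\le(32j)^{-a}.
\]
We multiply these conditional bounds over $l$ and sum over all choices. This shows
\[
\pr(\Gamma\ne0)\le(2j)^j\bigl\{(32j)^{-j}+2je^{-5j^2}\bigr\}\le2\cdot16^{-j},
\]
where the last step uses $2j\le e^j$.
\end{proof}

\begin{proposition}\label{Rare}
There is an absolute constant $C_0$ with the following property. If $\ell$ is $k$-stable, $\mu>0$, and $T$ consists of $j\ge1$ independent new items, then
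\[
\mu^j\,\pr\{D_T\ell(\eta_\mu)\ne0\}\le(C_0kj^6)^j.
\]
\end{proposition}
\begin{proof}
Apply~\eqref{Fock} to $\ell(\eta_\mu)$ conditionally on $Z$, and let $\omega_d$ be the expectation over $Z$ of the term of order $d$. Then $\sum_d\omega_d\le1$.

Next, apply~\eqref{Fock} to the variable $\Gamma$ of Lemma~\ref{Blocks}, as a functional of the process on $[0,\mu]$. Suppose that the arrival times of $d$ added points meet each of $I_1,\dotsc,I_j$. Then the mixed difference of $H(A)$ vanishes for $A\ne\emptyset$, because $H(A)$ ignores one of the points. So the mixed difference of $\Gamma$ equals that of $\ell(\eta_\mu)$, which does not depend on the times. The proportion of such times is at least $1-je^{-\delta d}$, which exceeds $1/2$ for $d\ge j/\delta$. Since $\abs\Gamma\le2^j$, we conclude that
\[
\sum_{d\ge4000kj^6}\omega_d\le2\,\E(\Gamma^2)\le4^{1-j}\qquad\text{for every }j\ge1.
\]

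Finally, apply~\eqref{Fock} to $D_T\ell(\eta_\mu)$ and integrate over $T$ and $Z$. This gives
\[
\mu^j\,\E\{D_T\ell(\eta_\mu)^2\}=\sum_{d\ge j}\frac{d!}{(d-j)!}\,\omega_d\le\sum_{i\ge0}\bigl\{4000k(i+1)^6\bigr\}^j\,4^{1-i}.
\]
The last sum is at most $(C_0kj^6)^j$, because $(i+1)^{6j}\le(6j)!\,e^{i+1}$ and $e<4$. The claim follows since $D_T\ell$ is an integer.
\end{proof}

The factor $j^6$ means that these bounds do not make the expansion~\eqref{Moebius} converge. They make a truncated expansion extremely accurate when the sample is enlarged by a tiny fraction. We now trade this accuracy for range.

\subsection{Approximation by repeated majority votes}
Fix $\nu>0$. We regard $\eta_\nu$ as a base sample, and write $\xi_u=\eta((\nu,\nu+u\nu])$ for an additional sample of relative size $u$.

\begin{proposition}\label{Approx}
Let $k\ge1$, $u_0>0$ and $\eps>0$. There are an integer $\kappa$ and a transformation $h\mapsto\widetilde h$ of symmetric $\{0,1\}$-valued functions of finite samples, both depending only on $k$, $u_0$ and $\eps$, such that:
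\begin{enumerate}
\item $\widetilde h(\xi)$ is computed from the values $h(T)$, $T\subset\xi$;
\item $\widetilde h$ is $\kappa$-supported, whatever $h$ is;
\item if $\ell$ is $k$-stable and $h(\xi)=\ell(\eta_\nu\cup\xi)$, then $\pr\{\widetilde h(\xi_{u_0})\ne h(\xi_{u_0})\}\le2\eps$ for every $\nu>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: small enlargements.} For $K\ge1$, consider the truncated expansion
\[
p_K(\xi):=\sum_{T\subset\xi,\ \abs T<K}D_Th(\emptyset),
\]
a factorial moment expansion in the sense of \citet{Blaszczyszyn:1995}. Let $h$ be as in~(3). A subset of $\xi_u$ with at least $K$ elements consists of its $K$ latest arrivals and an arbitrary set of earlier ones. By~\eqref{Moebius},
\[
h(\xi_u)-p_K(\xi_u)=\sum_{T\subset\xi_u,\ \abs T=K}D_T\ell\bigl(\eta([0,\tau_T))\bigr),
\]
where $\tau_T\ge\nu$ is the earliest arrival time in $T$. The Mecke formula and Proposition~\ref{Rare} bound the expected number of non-zero terms, and give
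\begin{equation}\label{Taylor}
\pr\{p_K(\xi_u)\ne h(\xi_u)\}\le(C_0kK^6u)^K.
\end{equation}

\emph{Step 2: intermediate sizes.} Choose an integer $i_0\ge1$ with $e^{-3i_0}\le\eps$. Starting from $u_0$, define
\[
y_i=\log\frac1{ku_i},\qquad\lambda_i=\max\{1/k,y_i\},\qquad\log\frac{u_i}{u_{i+1}}=\frac{\lambda_i}{12(i+i_0+1)}.
\]
Since the harmonic series diverges, $y_i\to\infty$. For large $i$ we then have $y_{i+1}/y_i=1+1/\{12(i+i_0+1)\}$, so $y_i$ grows like a multiple of $i^{1/12}$. Thus $u_i$ tends to zero faster than any power of $i$. We may therefore fix an index $i_*$ such that $K:=3(i_*+i_0)$ satisfies $C_0kK^6u_{i_*}\le1/e$.

\emph{Step 3: majority votes.} Put $h_{i_*}=1\{p_K=1\}$. For $i=i_*-1,\dotsc,0$ and a sample $\xi$, let $\xi'$ retain each item of $\xi$ independently with probability $u_{i+1}/u_i$. Put $h_i(\xi)=1$ if the probability of $h_{i+1}(\xi')=1$ under this thinning exceeds $1/2$, and $h_i(\xi)=0$ otherwise. For $h$ as in~(3), we claim that
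\begin{equation}\label{Vote}
\eps_i:=\pr\{h_i(\xi_{u_i})\ne h(\xi_{u_i})\}\le e^{-3(i+i_0)}.
\end{equation}
For $i=i_*$ this is~\eqref{Taylor}. For smaller $i$, use Lemma~\ref{Deletion} with $I=[0,\nu]$, $J=J'=(\nu,\nu+u_i\nu]$ and $J''=(\nu,\nu+u_{i+1}\nu]$. Given $\G$, the sample $\xi_{u_{i+1}}$ is exactly the above thinning of $\xi_{u_i}$. The vote is therefore correct unless one of
\[
\pr\{h_{i+1}(\xi_{u_{i+1}})\ne h(\xi_{u_{i+1}})\mid\G\},\qquad\pr\{h(\xi_{u_{i+1}})\ne h(\xi_{u_i})\mid\G\}
\]
is at least $1/4$. For the first, this has probability at most $4\eps_{i+1}$ by Markov's inequality. For the second, the lemma bounds the probability by
\[
2\exp\Bigl\{-\frac{\lambda_i}{4\log(u_i/u_{i+1})}\Bigr\}=2e^{-3(i+i_0+1)}.
\]
Since $6e^{-3}<1$, the claim follows by downward induction. In particular, $\eps_0\le\eps$.

\emph{Step 4: bounding the support.} Call $T$ an interaction if $0<\abs T<K$ and $D_Th(\emptyset)\ne0$. Let $\Lambda(\xi)$ be the union of the interactions contained in $\xi$. Then
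\begin{equation}\label{Junta}
h_i(\xi')=h_i(\xi'\cap\Lambda(\xi))\qquad\text{for all }\xi'\subset\xi.
\end{equation}
This is clear for $p_K$, and it is inherited by each vote. For $h$ as in~(3), the Mecke formula and Proposition~\ref{Rare} give $\E\abs{\Lambda(\xi_{u_0})}\le\sum_{0<j<K}j(C_0kj^6u_0)^j$. Let $m$ be an integer at least $1/\eps$ times this sum, and define
\[
\widetilde h(\xi):=h_0(\xi)\,1\{\abs{\Lambda(\xi)}\le m\},\qquad\kappa:=m+K.
\]
Property~(1) holds by construction. Property~(3) follows from~\eqref{Vote} and Markov's inequality.

It remains to check~(2). If $\abs{\Lambda(\xi)}\le m$, take $C=\Lambda(\xi)$. Every $\xi'$ between $C$ and $\xi$ has $\Lambda(\xi')=C$, and $h_0(\xi')=h_0(C)$ by~\eqref{Junta}. If $\abs{\Lambda(\xi)}>m$, unite interactions in $\xi$ one at a time until their union $C$ has more than $m$ elements. Then $\abs C\le\kappa$, and $\widetilde h$ vanishes on every sample which contains $C$.
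\end{proof}

\section{A cross-validation estimator of $e_G$}\label{Estimator}
\subsection{Bounded supports allow analytic continuation}
Let $h$ be a fixed symmetric, measurable, $\kappa$-supported function with values in $[0,1]$, where $\kappa\ge1$. Put $\theta(u)=\E h(\xi_u)$. As a Poisson mixture of bounded numbers, $\theta$ extends to an entire function.

\begin{lemma}\label{Sector}
We have $\abs{\theta(u)}\le4$ whenever $\abs{\arg u}\le\pi/(6\kappa)$.
\end{lemma}
\begin{proof}
Let $w=e^{\mathrm i\varphi}$ with $\abs\varphi\le\pi/(6\kappa)$. For $F\subset\xi$, put
\[
V(F,\xi)=\sum_{F\subset\xi'\subset\xi}w^{\abs{\xi'\setminus F}}(1-w)^{\abs{\xi\setminus\xi'}}h(\xi').
\]
We show $\abs{V(F,\xi)}\le4$ by induction on $\abs\xi$. Let $C$ be a support of $\xi$ and $C'=C\setminus F$. Group the terms by $A=C'\setminus\xi'$. Those with $A=\emptyset$ have $h(\xi')=h(\xi)$, so
\[
V(F,\xi)=w^{\abs{C'}}h(\xi)+\sum_{\emptyset\ne A\subset C'}w^{\abs{C'\setminus A}}(1-w)^{\abs A}\,V\bigl(F\cup(C'\setminus A),\,\xi\setminus A\bigr).
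\]
The modulus is at most $1+4\{(1+\abs{1-w})^\kappa-1\}\le1+4(e^{\pi/6}-1)<4$.

For $u>0$, we have $\E V(\emptyset,\xi_u)=\theta(uw)$. Indeed, this holds for $w\in[0,1]$ by thinning, and both sides are entire in $w$.
\end{proof}

The next step is the classical interpolation of bounded analytic functions by means of Blaschke products \citep{Osipenko:1976}.

\begin{lemma}\label{Weights}
Let $u_0>1$, let $r\ge1$ be an integer, and put $v_i=(i/r)^{1/(3\kappa)}$. There are real weights $w_1,\dotsc,w_r$, depending only on $\kappa$, $u_0$ and $r$, such that $\sum_i\abs{w_i}\le6^r/2$ and
\[
\Bigl|\theta(u_0)-\sum_{i=1}^rw_i\theta(v_i)\Bigr|\le4\exp(-ru_0^{-3\kappa}).
\]
\end{lemma}
\begin{proof}
The function $F(\zeta)=\theta((\zeta/r)^{1/(3\kappa)})$ is analytic in the right half-plane, continuous up to its boundary, and bounded by $4$. Put $\tau=ru_0^{3\kappa}$ and
\[
B(\zeta)=\prod_{i=1}^r\frac{\zeta-i}{\zeta+i},\qquad w_i=\frac{2\tau B(\tau)}{(\tau^2-i^2)B'(i)}.
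\]
The residues of $2\tau B(\tau)F(\zeta)/\{(\zeta^2-\tau^2)B(\zeta)\}$ in the half-plane sum to $F(\tau)-\sum_iw_iF(i)$. Since $\abs B=1$ on the imaginary axis, this sum has modulus at most
\[
\frac{4B(\tau)}{2\pi}\int_\R\frac{2\tau\,dy}{y^2+\tau^2}=4B(\tau)\le4\exp(-r^2/\tau).
\]
Here we used $(1-x)/(1+x)\le e^{-2x}$ for $0\le x<1$. Finally, $1/\abs{B'(i)}=i\binom ri\binom{r+i}i$ and $B(\tau)\le(\tau-i)/(\tau+i)$. Hence $\abs{w_i}\le\frac12\binom ri2^{r+i}$, which gives the bound on the sum.
\end{proof}

\subsection{Existence of a universal estimator}
\begin{theorem}\label{MainTheorem}
Let $k\ge1$, $t\ge1$ and $\eps>0$. There are a number $N$ of folds, a function $\Psi$ of loss tables and a constant $C$, all depending only on $k$, $t$ and $\eps$, with the following property. For every $n>N$ and every pair $(M,P)$ satisfying $\mathrm S(1,k)$, the estimator of Definition~\ref{MainDefi} satisfies
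\[
\abs{\E(\est_\Psi)-e_{\floor{tn}}}\le\eps+\frac Cn,\qquad\V(\est_\Psi)\le C\Bigl(\frac1n+\max_{b\le g\le n}\rho_g\Bigr).
\]
\end{theorem}
The algorithm, the distribution and the predictor space may all change with $n$. In particular, $e_{\floor{tn}}$ need not be close to $e_n$.

\begin{proof}[Proof of Theorem~\ref{MainTheorem}]
\emph{Construction.} Put $u_0=4t-1$. Take $\kappa$ and the transformation $h\mapsto\widetilde h$ from Proposition~\ref{Approx}, applied to $12k$, $u_0$ and $\eps/8$. Choose $r$ so that the error bound of Lemma~\ref{Weights} is at most $\eps/4$. None of these choices depends on $\nu$. We can therefore choose $N$ with
\[
\frac2N\sum_i\abs{w_i}+\frac{8k}{\sqrt N}\le\frac\eps2,
\]
and only then put $\nu=N/4$.

Let $x=(x_A)_{A\subset[N]}$ be a table. For integers $a,c\ge0$ with $a+c\le N$, let $\psi_{a,c}(x)$ be the value of $\widetilde h$ at $\{a+1,\dotsc,a+c\}$, computed from $h(T)=x_{[a]\cup T}$. Let $\psi_{a,c}=0$ if $a+c>N$. With $\pi_\mu$ denoting the Poisson mass function of mean $\mu$, define
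\[
\Psi(x):=\sum_{i=1}^rw_i\sum_{a,c\ge0}\pi_\nu(a)\,\pi_{\nu v_i}(c)\,\psi_{a,c}(x).
\]

\emph{Bias.} Let the items be folds, so that $Q=P^{\otimes b}$. The loss is $12k$-stable by Lemma~\ref{Folds}. Put $h(\xi)=\ell(\eta_\nu\cup\xi)$. A Poisson variable of mean $\nu+\nu v_i\le N/2$ exceeds $N$ with probability at most $2/N$. Hence
\[
\Bigl|\E(\est_\Psi)-\sum_iw_i\,\E\widetilde h(\xi_{v_i})\Bigr|\le\frac2N\sum_i\abs{w_i}.
\]
Given $Z$ and $\eta_\nu$, the function $\widetilde h$ is fixed and $\kappa$-supported. By Lemma~\ref{Weights}, the weighted sum is within $\eps/4$ of $\E\widetilde h(\xi_{u_0})$. By Proposition~\ref{Approx}, the latter is within $\eps/4$ of
\[
\E h(\xi_{u_0})=\E\,\ell(\eta_{tN})=\E(e_{b\Pi}),
\]
where $\Pi$ is Poisson with mean $tN$. Let $G=\floor{tn}\ge tn/2$. Since $0\le n-Nb\le b+N$, we have $\E\abs{b\Pi-G}\le b\sqrt{tN}+t(b+N)+1$. So~\eqref{Lip} gives
\[
\abs{\E(e_{b\Pi})-e_G}\le\frac{8k}{\sqrt N}+\frac{4k(N+1)}n.
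\]
Adding these errors proves the first inequality.

\emph{Variance.} Let $\psi^*=\max\abs\Psi$. Given the folds, $\est_\Psi$ is a mean of at least $b$ independent terms, so its conditional variance is at most $\psi^{*2}/b$. Let $\overline\Psi$ be its conditional mean, and let $\overline\Psi_{-i}$ be the same quantity with $Z_i$ deleted from its fold. Let $q_{i,A}$ be the probability, given the folds, that $Z_i\in\Piv(S_A;X)$. Then
\[
\abs{\overline\Psi-\overline\Psi_{-i}}\le2\psi^*\sum_{A\subset[N]}q_{i,A},\qquad\sum_i\E(q_{i,A}^2)=\rho_{b\abs A},
\]
and $\rho_0=0$. Since $\overline\Psi_{-i}$ does not depend on $Z_i$, the Efron--Stein inequality \citep[Theorem 3.1]{Boucheron:2013} yields
\[
\V(\overline\Psi)\le\sum_i\E(\overline\Psi-\overline\Psi_{-i})^2\le4^{N+1}\psi^{*2}\max_{b\le g\le n}\rho_g.
\]
Together with $b\ge n/(2N+2)$, this proves the second inequality.
\end{proof}

\begin{remark}
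The bias bound does not involve the overlap. It says that $e_G$ lies within $\eps+C/n$ of a regular parameter of degree at most $n\approx G/t$, whose kernel $\Psi(\mathbf L(\cdot))$ is bounded independently of $n$. So even where the exact degree is $G+1$, as \citet{Fuchs:2013} assume, any fixed fraction of that degree suffices approximately. The $U$-statistic of this kernel has the same mean as $\est_\Psi$ and no larger variance. If the theorem is applied with $\floor{n/2}$ and $2t$, the degree is at most $n/2$, and their unbiased variance estimator is available for this $U$-statistic.
\end{remark}

\begin{remark}\label{Robust}
It is enough that $M$ be close to an algorithm $M^\circ$ satisfying $\mathrm S(1,k)$. Suppose that their predictions at $X$ differ with probability at most $p$ at each of the sizes $0,b,\dotsc,Nb$ and $G$. Then their loss tables differ with probability at most $2^Np$. The root mean squared error for $M$ therefore exceeds that for $M^\circ$ by at most $2\psi^*(2^Np)^{1/2}+p$. The algorithm $M^\circ$ is never run, so it may depend on $P$.
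\end{remark}

\begin{remark}
Other prediction spaces and a loss $L$ with values in $[0,1]$ are covered by adjoining an independent uniform variable $V$ to the test observation and taking $\ell=1\{L>V\}$.
\end{remark}

\subsection{Order of consistency for bounded supports}
If $M$ itself has bounded supports, Section~\ref{Structure} is not needed, and a linear combination of ordinary leave-$p$-out estimators converges at a polynomial rate. Let $U_g$ denote the leave-$p$-out estimator of $e_g$, where $p=n-g$.

\begin{proposition}\label{Rate}
Let $f_M(\cdot\,;x)$ be $\kappa$-supported for all $x$, and let $\rho_g\le c^2/(g+1)$ for $g\le n$, where $c\ge0$. Suppose that $\sigma:=(c+9\kappa)/\sqrt n<1$, and let $G\ge n$. Take $u_0=2G/n$ and $r=\lceil\log(1/\sigma)/4\rceil$ in Lemma~\ref{Weights}. Then $\sum_iw_iU_{\floor{nv_i/2}}$ estimates $e_G$ with root mean squared error at most $13\,\sigma^{a}$, where $a=(n/2G)^{3\kappa}/4$.
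\end{proposition}
\begin{proof}
Take single observations as items, $\nu=n/2$ and $\theta(u)=\E\,\ell(\xi_u;Z)$. Lemma~\ref{Weights} applies conditionally on $Z$. Inequality~\eqref{Lip} holds with $\kappa$ in place of $k$, and gives $|\theta(\mu/\nu)-e_{\floor\mu}|\le8\kappa/\sqrt\mu$ for all $\mu>0$.

For $g\le n/2$, the variance of $U_g$ is at most that of a single learning-testing split, hence at most $\rho_g+1/(2n)$ by the Efron--Stein inequality. Since $nv_i/2\ge n/(2r)$, each $U_{\floor{nv_i/2}}$ is within $\sigma\sqrt{2r}$ of $\theta(v_i)$ in root mean square. The total error is thus at most
\[
4\exp(-ru_0^{-3\kappa})+\sigma+6^r\sigma\sqrt{r/2}\le4\sigma^a+9^r\sigma\le4\sigma^a+9\sigma^{1/4}.\qedhere
\]
\end{proof}

\section{Testing}\label{Testing}
Fix a sequence $r_n\to0$. Let $\mathcal C_n(\gamma,k)$ be the class of all pairs $(M,P)$ which satisfy $\mathrm S(\gamma,k)$ and $\rho_g\le r_n$ for $\sqrt n\le g\le n$.

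\begin{corollary}\label{Test}
Let $\gamma\ge1$, $k\ge1$, $t\ge1$ and $G=\floor{tn}$. There are estimators $\est_n$ which use only test losses of models fitted to subsamples, and known numbers $\delta_n\to0$, such that
\[
\E(\est_n-e_G)^2\le\delta_n^2\qquad\text{throughout }\mathcal C_n(\gamma,k).
\]
Suppose that $(M,P)$ and $(M',P)$ both belong to this class, and let $\widehat\Delta$ be the difference of their estimates. Then
\[
\bigl[\widehat\Delta-2\delta_n\alpha^{-1/2},\ \widehat\Delta+2\delta_n\alpha^{-1/2}\bigr]
\]
covers $\Delta_G$ with probability at least $1-\alpha$, for every $n$. The test which rejects $H^0:\Delta_G=0$ when this interval excludes zero has level at most $\alpha$. For each $c>0$, its power tends to one uniformly over $\abs{\Delta_G}\ge c$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{MainTheorem} with $3k$ and $\eps=1/m$. Let $m=m(n)$ tend to infinity so slowly that $b\ge\sqrt n$ and $C(1/n+r_n)\to0$. For the finitely many $n$ where no $m$ qualifies, use $\est_n=1/2$ and $\delta_n=1$. This gives the first claim. It implies $\E(\widehat\Delta-\Delta_G)^2\le4\delta_n^2$, and the others follow from Markov's inequality.
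\end{proof}

\section{The exponential tail cannot be weakened}\label{Sharp}
\begin{theorem}\label{Lower}
Let $0<\gamma<1$, $t>1$ and $\eps>0$. There are a constant $k$ and a sequence $r_n\to0$ such that, for all large $n$, there are one algorithm $M$ and a finite family $\mathcal P$ of distributions on $\R^3\times\{0,1\}$ with the following properties. Every $P\in\mathcal P$ satisfies $\mathrm S(\gamma,k)$ and $\sup_g\rho_g\le r_n$, but every estimator $\est$ based on $n$ observations satisfies
\[
\max_{P\in\mathcal P}\E\abs{\est-e_{\floor{tn}}}\ge(1-\eps)/2.
\]
\end{theorem}
The estimator may depend on $M$ in any way. The distribution hides one bit which can be read from $n+1$ observations but not from $n$, by the secret sharing scheme of \citet{Shamir:1979}. An algorithm that used this bit immediately would have $n+1$ pivotal observations at size $n+1$. We conceal this event behind a chain of thresholds, each of which makes it unlikely that the next is met with equality.

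\begin{proof}[Proof of Theorem~\ref{Lower}]
\emph{Construction.} Choose $\beta\in(1/2,1)$ with $\beta(2\beta-1)>\gamma$. Let $\mathbb F$ be a prime field with more than $1+(n+2)^2e^n$ elements, identified with a set of integers. For a polynomial $q$ over $\mathbb F$ of degree at most $n$ with $q(0)\in\{0,1\}$, let $P_q$ be the following distribution. The label is $1$. The predictor is $(v,a,q(a))$, where $v$ is uniform on a circle of length one and $a$ is independent and uniform on $\mathbb F\setminus\{0\}$.

Let $m_0$ be a large constant, $m_1=\floor{\beta\log_2n}$ and $n_m=\lceil2^m+2^{\beta m}\rceil$. For a test point, let $N_m$ count the learning observations in the arc of length $2^m/n$ centred at its first coordinate. Say that the gate is open if $N_m\ge n_m$ for all $m_0\le m\le m_1$. The algorithm predicts $1$ exactly if the gate is open and the sample contains $n+1$ observations with distinct $a$ whose interpolating polynomial has the value $1$ at zero.

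\emph{The error rate cannot be estimated.} Let $G=\floor{tn}$. If $q(0)=0$, the prediction is always $0$, so $e_G=1$ and $s_g=0$. If $q(0)=1$, the prediction is correct exactly if the gate is open and at least $n+1$ distinct values $a$ occur. At size $G$, for large $m_0$ and $n$, Chebyshev's inequality gives
\[
\pr(N_m<n_m)\le16t(t-1)^{-2}2^{-m}\qquad(m_0\le m\le m_1).
\]
A repeated value $a$ among the first $n+2$ observations has probability at most $e^{-n}$. Thus $e_G\le\eps$ if $m_0$ and $n$ are large.

Now draw $q$ uniformly given $q(0)$. Its values at up to $n$ distinct non-zero points are independent and uniform. The law of $n$ observations is therefore the same for $q(0)=0$ and $q(0)=1$. The two average absolute errors of any estimator add up to at least $1-\eps$, which proves the lower bound.

\emph{Stability.} Let $q(0)=1$ and let $g$ be arbitrary. If the gate is open, let $s'$ be the largest $n_m$ with $m_0\le m\le m_1$ and $N_m=n_m$. Let $s'=0$ if there is none, or if the gate is closed. As the arcs are nested, at most $s'$ single deletions close the gate. Let $s''=n+1$ if the gate is open and exactly $n+1$ distinct values $a$ occur, and let $s''=0$ otherwise. Then $s_g\le s'+s''$. Below, $c$ denotes positive constants independent of $n$, $g$ and $m$.

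For $m>m_0$, the event $s'=n_m$ requires $N_m=n_m$ and $N_{m-1}\ge n_{m-1}$. Given $N_m=n_m$, the count $N_{m-1}$ is binomial with $n_m$ trials and probability $1/2$, whatever $g$ is. Moreover,
\[
n_{m-1}-n_m/2\ge(2^{-\beta}-1/2)\,2^{\beta m}-1/2.
\]
Hoeffding's inequality gives $\pr(s'=n_m)\le\exp(-c2^{(2\beta-1)m})$. Since $2\beta-1>\gamma$, it follows that $\E\exp(2s'^{\gamma})$ is bounded uniformly in $n$ and $g$.

The event $s''>0$ is impossible for $g\le n$, and has probability at most $e^{-n}$ for $g\ge n+2$. For $g=n+1$ it requires $N_{m_1}\ge2^{m_1}+2^{\beta m_1}$, whereas $\E(N_{m_1})\le2^{m_1}+1$. By Bernstein's inequality, its probability is at most $\exp(-cn^{\beta(2\beta-1)})$. So $\E\exp(2s''^{\gamma})$ is uniformly bounded as well.

By the Cauchy--Schwarz inequality, $\E\exp(s_g^\gamma)$ is uniformly bounded. Jensen's inequality then gives $\mathrm S(\gamma,k)$ for a constant $k$. Finally, an observation whose deletion closes the gate of $X$ lies in the largest arc around $X'$ with probability at most $n^{\beta-1}$. Hence $\rho_g\le n^{\beta-1}\E(s')+2\E(s'')$, which tends to zero uniformly in $g$.
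\end{proof}

Combining this with Corollary~\ref{Test} identifies the threshold.
\begin{corollary}
Let $t>1$. The error rate $e_{\floor{tn}}$ has a uniformly consistent estimator on $\mathcal C_n(\gamma,k)$, for every $k$ and every sequence $r_n\to0$, if and only if $\gamma\ge1$.
\end{corollary}

\section{The scope of the results in practice}\label{Practice}
The results settle what can be estimated, but the general estimator is not yet a practical procedure. The number of folds supplied by the proof of Theorem~\ref{MainTheorem} is extremely large, and we have not determined the best order of consistency under $\mathrm S(1,k)$. The test of Section~\ref{Testing} is conservative, unlike the asymptotically exact test of \citet{Fuchs:2013} for fixed $g$.

Stability is required at sizes above $n$ as well, where it has to be derived from the form of the algorithm, as in the examples of Section~\ref{Defs}. We do not claim it for penalized regression with many more predictors than observations, where a test point near the decision boundary may have a large number of pivotal observations. Theorem~\ref{Lower} shows that guarantees for algorithms with such heavier tails must use more of their structure than the tail bound.

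\end{document}
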